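\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\beps}{\bm{\epsilon}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\VI}{\textnormal{\textsc{vi}}}
\newcommand{\VIL}{\widehat{\VI}^{(\textnormal{\textsc{lazy}})}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{An Elementary Analysis of Lazy Variable Importance\\ for Large Neural Networks}
\author{Claude}
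\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Refitting a neural network once for every input variable is an expensive way to learn which variables matter. The LazyVI method of Gao, Stevens, Raskutti and Willett replaces each refit by a ridge regression. Their main theorem gives the rate $O_p(n^{-1/4})$ for the reduced model and $O_p(n^{-1/2})$ for the variable importance (VI). Its proof combines concentration of quadratic forms, a Hilbert norm estimate, Rademacher complexity, a linearization theorem for wide networks and a semiparametric expansion. We give a self-contained proof of about one page that uses none of these. The key observation is that the hypotheses already make the uncorrected network accurate on the training sample. A single function then dominates the mean squared error of the linearized fit at every input, so no uniform convergence is needed. The printed theorem omits conditions on which its original proof relies. We state them and give counterexamples to the literal statement. We also identify a centering term that the normal limit requires.
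\end{abstract}

\section{Introduction}

Users of a black-box predictor often need to know how much each input contributes to its accuracy. One model-agnostic answer is the predictive skill that is lost when the input is withheld. Williamson et al.\ \cite{WGSC} developed inference for this quantity, at the price of fitting one reduced model per variable. Building on lazy training \cite{COB}, Gao et al.\ \cite{GSRW} avoid that price by linearizing the full network and solving a ridge regression in its gradient features. Their Theorem 4.4 is the statistical guarantee for this method, and it is the subject of this paper.

The proof in \cite{GSRW} follows Hu, Li and Yu \cite{HLY}. It bounds the training error by a tail inequality for quadratic forms, bounds the Hilbert norm of the correction, and passes to the population by Rademacher complexity. It then invokes \cite{Lee} for the linearization and \cite{WGSC} for the VI estimate. We know of no other proof of the theorem. Related guarantees have been obtained for early stopping \cite{SR} and for binary classification \cite{SPKS}, under different hypotheses, and both use local Rademacher complexity. Closest in spirit to our argument is the analysis of ridge regression by Mourtada and Rosasco \cite{MR}, which avoids empirical processes through exchangeability and operator convexity.

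In this work, we show that the theorem follows from the mean and covariance of the ridge solution. The key idea is to bound the error one input at a time. After averaging over the noise, the squared error of the linearized network at an input $u$ is at most a bounded multiple of
\[
q(u)=(\text{error of the uncorrected network at }u)^2+n^{-1/2}\,\|\text{gradient at }u\|^2 .
\]
The hypotheses make the sample mean of $q$ small. Since $q$ is a single function, a scalar inequality carries this over to the population.

The theorem needs some care, because it is false if read literally. Its original proof treats the full network as fixed, uses conditions stated elsewhere in \cite{GSRW}, and scales the penalty differently from the definition of the estimator. One hypothesis is also printed with gradients taken at the wrong inputs. Section~\ref{sec:guarantee} traces each of our hypotheses to its place in \cite{GSRW}, and Section~\ref{sec:examples} gives the counterexamples.

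In summary, our contribution is a \textbf{short, elementary proof of the LazyVI guarantee}, with the same rates, in the population $L_2$ norm, and for both scalings of the penalty. The whole proof is Appendix~\ref{app:main}. Section~\ref{sec:discussion} adds two extensions on which it does not depend.

\section{Notation and Preliminaries}

Let $Z=(X,Y)\sim P_0$ with $X\in\R^p$, and fix $j\in[p]$. The \emph{masked input} $U=X^{(j)}$ is $X$ with its $j$-th coordinate set to $\E X_j$. Define
\[
f_0(X)=\E[Y\mid X],\quad f_{0,-j}(U)=\E[Y\mid U],\quad
\epsilon=Y-f_0(X),\quad \epsilon^{(j)}=Y-f_{0,-j}(U).
\]
As in Algorithm 1 of \cite{GSRW}, the i.i.d.\ data are split into a training sample $Z_1,\dots,Z_n$ and a test sample of size $N\asymp n$, which is used only for evaluation. We write $P_Ng$ for the average of $g$ over the test sample. We write $Pg$ and $\Var(g)$ for its mean and variance at a fresh observation, with any fitted quantities in $g$ held fixed. For functions, $\|g\|_k=(P|g|^k)^{1/k}$. For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm. Also $a\wedge b=\min(a,b)$.

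The network $h_\theta$, $\theta\in\R^M$, is \emph{$L$-smooth} if $\theta\mapsto\nabla_\theta h_\theta(u)$ is $L$-Lipschitz for every masked input $u$. The network, $M$ and $L$ may all depend on $n$.

We use Markov's inequality in the following form: if a conditional expectation of a nonnegative variable is $O_p(a_n)$, or $o_p(a_n)$, then so is the variable.

\section{Estimating Variable Importance}

The variance formula in \cite[Theorem 4.4]{GSRW} corresponds to measuring skill by negative mean squared error. The importance of variable $j$ is then
\[
\VI_j=P\big[(\epsilon^{(j)})^2-\epsilon^2\big].
\]
Let $\theta_f$ be the parameters of the full model. Any estimate $\hat f$ of $f_{0,-j}$ gives the plug-in estimate
\begin{equation}\label{eq:plugin}
P_N\big[(Y-\hat f(U))^2-(Y-h_{\theta_f}(X))^2\big].
\end{equation}
\emph{Dropout} takes $\hat f=h_{\theta_f}$, and \emph{retraining} fits $\hat f$ from scratch on the masked data.

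\section{Lazy Training}

Lazy training corrects dropout by regressing its residuals on the gradient of the network. Denote the dropout error and the gradient features by
\[
e(u)=f_{0,-j}(u)-h_{\theta_f}(u),\qquad \phi(u)=\nabla_\theta h_\theta(u)|_{\theta=\theta_f}.
\]
Let $\e,\beps\in\R^n$ have entries $e(U_i)$ and $\epsilon_i^{(j)}$. Let $\Phi\in\R^{n\times M}$ have rows $\phi(U_i)^\top$, and let $\K=\Phi\Phi^\top$ be the tangent kernel matrix. The correction minimizes $\|\e+\beps-\Phi\omega\|^2+\gamma\|\omega\|^2$ over $\omega$, so it equals
\begin{equation}\label{eq:ridge}
\Delta\theta_j=A^{-1}\Phi^\top(\e+\beps),\qquad A=\Phi^\top\Phi+\gamma I .
\end{equation}
For a penalty parameter $\lambda$, the objective displayed in \cite{GSRW} has $\gamma=n\lambda$, while the proofs there compute with $\gamma=\lambda$. We cover both. The estimator $\VIL_j$ is \eqref{eq:plugin} with $\hat f=h_{\theta_f+\Delta\theta_j}$. The errors of the full, lazy and linearized fits are
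\[
r_0=h_{\theta_f}-f_0,\qquad r_j=h_{\theta_f+\Delta\theta_j}-f_{0,-j},\qquad \tilde r=\phi^\top\Delta\theta_j-e,
\]
where $r_0$ is evaluated at $X$ and the other two at $U$.

\subsection{Theoretical Guarantee}\label{sec:guarantee}

Throughout, $\lambda\asymp\sqrt n$. This is the meaning of ``$\lambda=O(\sqrt n)$'' in \cite{GSRW}, where the penalty is required to be large. The first three assumptions carry the same numbers as in that paper.

\begin{assumption}\label{as:kernel}
\textup{(a)} $\|(\K+\lambda I)^{-1}\e\|^2=O_p(n^{-1/2})$. \quad \textup{(b)} $\tr\K=O_p(n)$.
\end{assumption}

\begin{assumption}\label{as:noise}
There is a constant $\sigma$ with $\E[\exp(t\epsilon^{(j)})\mid U]\le\exp(\sigma^2t^2/2)$ for all $t\in\R$.
\end{assumption}

In particular, given $U$, the noise $\epsilon^{(j)}$ has variance at most $\sigma^2$. Both $\epsilon^{(j)}$ and $\epsilon=\epsilon^{(j)}-\E[\epsilon^{(j)}\mid X]$ have finite fourth moments. The main proof uses only these consequences.

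\begin{assumption}\label{as:corr}
$\|\Phi^\top\e\|=O_p(1)$.
\end{assumption}

Here $\Phi$ holds the gradients at the masked inputs, which are the ones that the estimator uses. The printed version of this assumption has the unmasked inputs. We treat that as a misprint, since the theorem fails under it (Example~\ref{ex:mask}).

The next assumption collects what the proof in \cite{GSRW} uses beyond the statement of the theorem.

\begin{assumption}\label{as:standing}
\leavevmode
\begin{itemize}
\item[(a)] $\theta_f$ is nonrandom or, more generally, independent of the training sample.
\item[(b)] $\|r_0\|_2=O_p(n^{-1/4})$.
\item[(c)] Each $r\in\{r_0,r_j\}$ satisfies either $\Var(r^2)=o_p(1)$ or $\|r\|_6=O_p(1)$.
\end{itemize}
\end{assumption}

Part (a) is implicit in Lemmas 4.5 and A.4 of \cite{GSRW}, which apply inequalities for a fixed matrix and a fixed kernel to objects built from $\theta_f$. The algorithm itself fits $\theta_f$ on the training sample, and Proposition~\ref{prop:same} treats that case. Part (b) is weaker than the full-model rate adopted at the start of their Section 4. The first option in (c) follows from their Assumption A.1(B2), with the notation defined in \cite{WGSC}. For squared error, that condition says $\Var(r^2-2\eta r)=o_p(1)$, where $\eta$ is the corresponding noise, and conditioning on the input gives $\Var(r^2)\le\Var(r^2-2\eta r)$. The second option holds, for example, whenever the network and the regression functions are uniformly bounded.

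\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:kernel}--\ref{as:standing} hold for an $L$-smooth network, and suppose that
\[
\textup{(i)}\ \ \gamma=n\lambda\text{ and }L=O(1),\qquad\text{or}\qquad
\textup{(ii)}\ \ \gamma=\lambda\text{ and }L=O(n^{-1/4}).
\]
Then
\begin{equation}\label{eq:rate}
\|h_{\theta_f+\Delta\theta_j}-f_{0,-j}\|_2=O_p(n^{-1/4})
\end{equation}
and
\begin{equation}\label{eq:vi}
\VIL_j-\VI_j=\Delta_{n,j}+O_p(n^{-1/2}),
\end{equation}
where $\Delta_{n,j}=(P_N-P)[(\epsilon^{(j)})^2-\epsilon^2]$ satisfies
\[
\sqrt N\,\Delta_{n,j}\to_d\cN(0,\tau^2),\qquad \tau^2=\Var\big((\epsilon^{(j)})^2-\epsilon^2\big).
\]
More precisely, the remainder in \eqref{eq:vi} is $b_n+o_p(n^{-1/2})$ with $b_n=\|r_j\|_2^2-\|r_0\|_2^2$. Hence $\sqrt N(\VIL_j-\VI_j-b_n)\to_d\cN(0,\tau^2)$.
\end{theorem}

The term $\Delta_{n,j}$ is the average of G\^ateaux derivatives in \cite{GSRW}, written out for squared error. Case (i) is the estimator as defined there, and it needs no condition on the width. Case (ii) is the estimator analyzed there under the further assumption of width of order $\sqrt n$, and our bound on $L$ plays the role of that assumption. Indeed, a two-layer network $W^{-1/2}\sum_{k\le W}\pm\psi(\theta_k^\top u)$ with bounded inputs and bounded $\psi''$ has a block diagonal Hessian, so $L=O(W^{-1/2})$. This way of explaining linearization is due to Liu, Zhu and Belkin \cite{LZB}, who also treat deep networks.

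Wald-type intervals need a remainder of order $o_p(n^{-1/2})$, as Singh et al.\ \cite{SPKS} point out. The stated hypotheses do not give this (Example~\ref{ex:bias}), but slightly stronger ones do.

\begin{corollary}\label{cor:wald}
In case \textup{(i)} of Theorem~\ref{thm:main}, suppose that Assumptions \ref{as:kernel}(a) and \ref{as:standing}(b) hold with $o_p$ in place of $O_p$. Then $\sqrt N(\VIL_j-\VI_j)\to_d\cN(0,\tau^2)$.
\end{corollary}

\subsection{Proof Overview}

The assumptions concern the training inputs, whereas \eqref{eq:rate} concerns a fresh input. We connect the two through the function
\[
q(u)=e(u)^2+\|\phi(u)\|^2/\sqrt n,
\]
which depends only on $\theta_f$. The first lemma says that $q$ is small, and the second that it dominates the error of the linearized fit. Write $\E_\epsilon$ for expectation given $\theta_f,U_1,\dots,U_n$.

\begin{lemma}\label{lem:small}
Assumptions \ref{as:kernel} and \ref{as:corr} imply $\|\e\|=O_p(n^{1/4})$. If Assumption \ref{as:standing}(a) also holds, then $P(q\wedge\sqrt n)=O_p(n^{-1/2})$.
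\end{lemma}

\begin{lemma}\label{lem:dominate}
Let $\gamma\ge\lambda$. Under Assumptions \ref{as:kernel}--\ref{as:corr} and \ref{as:standing}(a), we have $\|\Delta\theta_j\|^2=O_p(n/\gamma^2)$. Moreover, there is a variable $D\ge1$ with $D=O_p(1)$ such that
\[
\E_\epsilon\,\tilde r(u)^2\le D\,q(u)\qquad\text{for every }u.
\]
\end{lemma}

Integrating over $u$ bounds the truncated error of the linearized fit. Taylor's theorem transfers the bound to the network, and Assumption \ref{as:standing}(c) removes the truncation. The statements about VI follow by expanding a square. Appendix~\ref{app:main} gives the details.

\section{Examples}\label{sec:examples}

We now show why the theorem has to be stated as above. The models below are not practical architectures, but they are smooth in $\theta$, which is the only property of the architecture that the printed theorem specifies.

Let $X_1$ be uniform on $\{-1,1\}$, $X_2$ uniform on $[0,1]$ and $\zeta\sim\cN(0,1)$, all independent. Take $Y=X_1+\zeta$, $j=1$, $\lambda=\sqrt n$, $N=n$ and
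\[
h_\theta(x)=x_1+(1-x_1^2)\,g_\theta(x_2).
\]
On the support of $X$ we have $h_\theta=f_0$. So every $\theta$ is a least squares solution, $r_0=0$, and the unmasked gradients vanish. At masked inputs, $h_\theta=g_\theta$ and $f_{0,-1}=0$. Assumption~\ref{as:noise} holds with $\sigma^2=2$, and $\tau^2=4$. We take $\theta_f=0$ unless stated otherwise. Divide $[0,1]$ into $M$ equal cells, and let $k(t)$ be the cell containing $t$.

\subsection{Sharpness of the Conclusion}

\begin{example}\label{ex:bias}
Let $g_\theta\equiv n^{-1/4}$. Then $\Phi=0$ and $\|\e\|^2/\lambda^2=n^{-1/2}$, so all hypotheses hold. Here $\|r_1\|_2=n^{-1/4}$ and $b_n=n^{-1/2}$. Thus the rate \eqref{eq:rate} is attained, and $\sqrt n(\VIL_1-\VI_1)\to_d\cN(1,4)$. The centering $b_n$ cannot be omitted.
\end{example}

\subsection{Role of the Hypotheses}

In each of the next examples, one hypothesis of Theorem~\ref{thm:main} is altered, the others hold, and \eqref{eq:rate} fails.

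\begin{example}[Unmasked gradients in Assumption \ref{as:corr}]\label{ex:mask}
Let $M=1$ and $g_\theta=1+n^{-1/8}\theta+n^{-1/4}\theta^2$, so $L=2n^{-1/4}$. Then $\e=-\mathbf 1$ and $\K=n^{-1/4}\mathbf 1\mathbf 1^\top$, which gives $\|(\K+\lambda I)^{-1}\e\|^2=n/(n^{3/4}+\lambda)^2\le n^{-1/2}$. The unmasked form of Assumption~\ref{as:corr} holds trivially. But $g_\theta\ge3/4$ for every $\theta$, so $\|r_1\|_2\ge3/4$.
\end{example}

\begin{example}[Without Assumption \ref{as:standing}(a)]\label{ex:dependent}
Let $M=n^2$ and $g_\theta(t)=\cos^2(\theta_{k(t)}/n)$. Choose the least squares solution with $\theta_{f,k}=n\pi/2$ if cell $k$ contains a training point and $\theta_{f,k}=0$ otherwise. Then $\e=0$, $\Phi=0$ and $\Delta\theta_1=0$. The error $r_1$ is the indicator of the empty cells, so $\|r_1\|_2^2\ge1-1/n$.
\end{example}

\begin{example}[Without Assumption \ref{as:standing}(c)]
Let $g_\theta(t)=n\,\mathbf 1\{t\le n^{-2}\}$. Then $\Phi=0$, and $\e=0$ with probability at least $1-1/n$. Yet $\|r_1\|_2=1$.
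\end{example}

\begin{example}[Constant $L$ with $\gamma=\lambda$]
Let $M=\lceil\sqrt n\rceil$ and $g_\theta(t)=\theta_{k(t)}+\|\theta\|^2$, so $L=2$, $\e=0$ and $\tr\K=n$. If cell $k$ contains $n_k$ training points whose responses sum to $S_k$, then $(\Delta\theta_1)_k=S_k/(n_k+\sqrt n)$. Chernoff and union bounds give $\max_kn_k\le2\sqrt n$ with probability tending to one, and $\max_k|S_k|=o_p(\sqrt n)$. The sum $\sum_kS_k^2$ has mean $2n$ and variance $O(n^{3/2})$. Hence $2/9-o_p(1)\le\|\Delta\theta_1\|^2\le2+o_p(1)$, and $r_1=\|\Delta\theta_1\|^2+o_p(1)$ uniformly in the input.
\end{example}

\section{Discussion and Extensions}\label{sec:discussion}

The proof uses Assumption \ref{as:standing}(a) to keep $q$ and $\phi$ independent of the sample, and Assumption~\ref{as:corr} to make the dropout error and the mean correction small. Each can be traded for other conditions. The proofs are in Appendix~\ref{app:more}.

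\subsection{Fitting Both Models on One Sample}

Example~\ref{ex:dependent} shows that a full model fitted on the training sample must be restricted in some way. The parameter count $M=O(\sqrt n)$ proposed in \cite[Section 4]{GSRW} is enough, provided training stays within a bounded distance of a well-behaved starting point.

\begin{proposition}\label{prop:same}
Theorem~\ref{thm:main} remains true if Assumption \ref{as:standing}(a) is replaced by the following: $M=O(\sqrt n)$, and $\|\theta_f-\theta_0\|=O_p(1)$ for a nonrandom $\theta_0$ such that
\[
\sup_u\big(|h_{\theta_0}(u)-f_{0,-j}(u)|+\|\nabla_\theta h_{\theta_0}(u)\|\big)=O(1).
\]
\end{proposition}

\subsection{When Dropout Is Inaccurate}

Lemma~\ref{lem:small} exposes a limitation of the original hypotheses. Under them, dropout already has root mean squared error $O_p(n^{-1/4})$ on the training inputs, so they exclude the situations in which the correction matters most. The same argument reaches those situations after one more step, which deletes a small block of observations. That step adapts the familiar ideas of stability \cite{BE} and exchangeability \cite{MR}.

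\begin{proposition}\label{prop:free}
Let $\gamma=\lambda$, let Assumptions \ref{as:kernel}, \ref{as:noise} and \ref{as:standing} hold for an $L$-smooth network, and suppose $\sup_u|r_j(u)|=O_p(1)$. The conclusions of Theorem~\ref{thm:main} hold if $L=O(n^{-3/4})$. They also hold if $L=O(n^{-1/4})$ and $\e^\top(\K+\lambda I)^{-1}\e=O_p(1)$.
\end{proposition}

Neither version of Assumption~\ref{as:corr} is needed here. The last condition is one that \cite{GSRW} uses in proving its Lemma A.4. Both it and Assumption \ref{as:kernel}(a) hold whenever $e=\phi^\top w_*$ with $\|w_*\|=O(1)$, which allows a dropout error of constant size.

\appendix

\section{Supporting Lemmas and Proofs}\label{app:main}

\subsection{Supporting Lemmas}

The first lemma is the standard Chernoff bound for a lower tail. The second removes a truncation.

\begin{lemma}\label{lem:tail}
Let $g\ge0$ be a function independent of $U_1,\dots,U_m$, let $Q=\sum_{i\le m}g(U_i)$, and let $T>0$. With probability at least $1-\delta$,
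\[
mP(g\wedge T)\le2Q+2T\log(1/\delta).
\]
\end{lemma}

\begin{proof}
Since $\exp(-t)\le1-(t\wedge1)/2$ for $t\ge0$, independence gives
\begin{equation}\label{eq:laplace}
\E[\exp(-Q/T)\mid g]\le\exp\big(-mP(g\wedge T)/(2T)\big).
\end{equation}
Apply Markov's inequality to $\exp\big(mP(g\wedge T)/(2T)-Q/T\big)$.
\end{proof}

\begin{lemma}\label{lem:trunc}
If $r$ satisfies either option of Assumption \ref{as:standing}(c) and $P(r^2\wedge\sqrt n)=O_p(n^{-1/2})$, then $Pr^2=O_p(n^{-1/2})$ and $Pr^4=o_p(1)$.
\end{lemma}

\begin{proof}
We always have
\begin{equation}\label{eq:trunc}
Pr^2\le P(r^2\wedge\sqrt n)+Pr^4/\sqrt n .
\end{equation}
Under the first option, $(Pr^2)\wedge\sqrt n\le P(r^2\wedge\sqrt n)+P|r^2-Pr^2|=o_p(1)$. Thus $Pr^4=\Var(r^2)+(Pr^2)^2=o_p(1)$, and \eqref{eq:trunc} gives the rate. Under the second, \eqref{eq:trunc} gives the rate directly, and $Pr^4\le(Pr^2\,Pr^6)^{1/2}=o_p(1)$.
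\end{proof}

\subsection{Missing Proofs}

\subsubsection{Proof of Lemma \ref{lem:small}}

Put $\alpha=(\K+\lambda I)^{-1}\e$, so that $\e=\Phi\Phi^\top\alpha+\lambda\alpha$. Multiplying by $\Phi^\top$ gives $\Phi^\top\alpha=(\Phi^\top\Phi+\lambda I)^{-1}\Phi^\top\e$. Since $\|\Phi\|^2\le\tr\K$,
\begin{equation}\label{eq:dropout}
\|\e\|\le\frac{\sqrt{\tr\K}}{\lambda}\,\|\Phi^\top\e\|+\lambda\|\alpha\|=O_p(1)+O_p(n^{1/4}).
\end{equation}
Hence $\sum_iq(U_i)=\|\e\|^2+\tr\K/\sqrt n=O_p(\sqrt n)$. Apply Lemma~\ref{lem:tail} with $g=q$, $m=n$ and $T=\sqrt n$. \qed

\subsubsection{Proof of Lemma \ref{lem:dominate}}

Given $\theta_f,U_1,\dots,U_n$, the entries of $\beps$ are independent and centered, with variance at most $\sigma^2$. By \eqref{eq:ridge}, $\Delta\theta_j$ has conditional mean $w=A^{-1}\Phi^\top\e$ and covariance $\Sigma\preceq\sigma^2A^{-1}\Phi^\top\Phi A^{-1}$. Therefore
\[
\|w\|\le\|\Phi^\top\e\|/\gamma,\qquad \|\Sigma\|\le\sigma^2/\gamma,\qquad \tr\Sigma\le\sigma^2\tr\K/\gamma^2 .
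\]
This gives $\E_\epsilon\|\Delta\theta_j\|^2=\|w\|^2+\tr\Sigma=O_p(n/\gamma^2)$. At every input,
\begin{equation}\label{eq:pointwise}
\E_\epsilon\tilde r^2=(\phi^\top w-e)^2+\phi^\top\Sigma\phi\le2e^2+\big(2\|w\|^2+\sigma^2/\gamma\big)\|\phi\|^2 .
\end{equation}
Take $D=2+\sqrt n\,(2\|w\|^2+\sigma^2/\gamma)$. \qed

\subsubsection{Proof of the Main Theorem (Theorem \ref{thm:main})}

\emph{The reduced model.} By Jensen's inequality and Lemmas \ref{lem:small} and \ref{lem:dominate},
\begin{equation}\label{eq:jensen}
\E_\epsilon P(\tilde r^2\wedge\sqrt n)\le P\big((Dq)\wedge\sqrt n\big)\le D\,P(q\wedge\sqrt n)=O_p(n^{-1/2}).
\end{equation}
Taylor's theorem gives $|r_j-\tilde r|\le L\|\Delta\theta_j\|^2/2$ at every input. This bound is $O_p(Ln/\gamma^2)$, which is $O_p(n^{-1/4})$ in both cases (i) and (ii). Hence
\begin{equation}\label{eq:taylor}
P(r_j^2\wedge\sqrt n)\le2P(\tilde r^2\wedge\sqrt n)+L^2\|\Delta\theta_j\|^4/2=O_p(n^{-1/2}),
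\end{equation}
and Lemma~\ref{lem:trunc} proves \eqref{eq:rate}.

\medskip\noindent
\emph{The variable importance.} This step is the usual sample-splitting calculation (compare \cite[Theorem 2]{WGSC}). Expanding the squares in \eqref{eq:plugin},
\[
\VIL_j-\VI_j=\Delta_{n,j}+P_NH,\qquad H=(r_j^2-2\epsilon^{(j)}r_j)-(r_0^2-2\epsilon r_0).
\]
Each noise is centered given its input, so $PH=b_n$. This is $O_p(n^{-1/2})$ by \eqref{eq:rate} and Assumption \ref{as:standing}(b). Lemma~\ref{lem:trunc} gives $\|r_j\|_4+\|r_0\|_4=o_p(1)$, and both noises have finite fourth moments. So $PH^2=o_p(1)$ by the Cauchy--Schwarz inequality. Given the two fits, $P_NH$ has variance at most $PH^2/N$. Hence $P_NH=b_n+o_p(n^{-1/2})$. Finally, $\Delta_{n,j}$ is a centered average of $N$ i.i.d.\ variables with variance $\tau^2<\infty$, so the central limit theorem applies. \qed

\section{Additional Proofs}\label{app:more}

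\subsection{Proof of Corollary \ref{cor:wald}}

Now \eqref{eq:dropout} gives $\|\e\|^2=o_p(\sqrt n)$. Put $g=e^2+\|\phi\|^2/n$, so that $Q=\sum_ig(U_i)=o_p(\sqrt n)$. Take expectations in \eqref{eq:laplace} with $m=n$ and $T=\sqrt n$. The left side tends to one, which forces $P(g\wedge\sqrt n)=o_p(n^{-1/2})$. Since $\gamma\asymp n^{3/2}$, \eqref{eq:pointwise} gives $\E_\epsilon\tilde r^2\le D'g$ with $1\le D'=O_p(1)$, and $L\|\Delta\theta_j\|^2=O_p(n^{-2})$. So \eqref{eq:jensen}, with $g$ in place of $q$, and \eqref{eq:taylor} hold with $o_p(n^{-1/2})$ on the right. As $Pr_j^4=o_p(1)$, \eqref{eq:trunc} gives $Pr_j^2=o_p(n^{-1/2})$. Thus $b_n=o_p(n^{-1/2})$. \qed

\subsection{Proof of Proposition \ref{prop:same}}

It suffices to prove \eqref{eq:rate}, because the VI step does not use Assumption \ref{as:standing}(a). Let $B$ be the ball of a fixed radius $R$ about $\theta_0$.

\medskip\noindent
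\emph{Training error.} We first show that $\|\Phi^\top\beps\|^2/\gamma=O_p(\sqrt n)$. In case (i), this follows from $\|\Phi^\top\beps\|^2\le\tr\K\,\|\beps\|^2=O_p(n^2)$.

In case (ii), we use the following form of Dudley's inequality \cite[Theorem 8.1.3 and Corollary 4.2.13]{Ver}. Let $\Xi_t$ be a centered continuous process indexed by a subset of a ball of radius $\rho$ in $\R^d$. If each increment $\Xi_t-\Xi_{t'}$ is sub-Gaussian with parameter $a\|t-t'\|$, then $\E\sup_t\Xi_t\le Ca\rho\sqrt d$ for a universal constant $C$. Given the $U_i$, apply this to
\[
\Xi_{\theta,v}=\sum_i\epsilon_i^{(j)}v^\top\big(\nabla_\theta h_\theta(U_i)-\nabla_\theta h_{\theta_0}(U_i)\big),\qquad\theta\in B,\ \|v\|\le1,
\]
with $a=\sigma\sqrt nL(1+R)$, $\rho=1+R$ and $d=2M$. The expected supremum is $O(L\sqrt{nM})=O(\sqrt n)$. Also $\E\|\sum_i\epsilon_i^{(j)}\nabla_\theta h_{\theta_0}(U_i)\|^2=O(n)$. Since $\theta_f\in B$ with probability arbitrarily close to one when $R$ is large, $\|\Phi^\top\beps\|=O_p(\sqrt n)$, as required.

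In both cases, \eqref{eq:ridge} and Assumption~\ref{as:corr} now give
\[
\|\Phi\Delta\theta_j\|^2+\gamma\|\Delta\theta_j\|^2=\Delta\theta_j^\top A\Delta\theta_j\le\|\Phi^\top(\e+\beps)\|^2/\gamma=O_p(\sqrt n).
\]
Hence $\|\Delta\theta_j\|=O_p(1)$ and $L\|\Delta\theta_j\|^2=O_p(n^{-1/4})$. With \eqref{eq:dropout} and Taylor's theorem, we obtain $\sum_ir_j(U_i)^2=O_p(\sqrt n)$.

\medskip\noindent
\emph{Population error.} On $B$, the functions $d_\theta=|h_\theta-f_{0,-j}|$ are bounded by $G$ and are $G$-Lipschitz in $\theta$, for some $G$ independent of $n$. For $k\ge1$, put $t_k=2^{-k}G$ and take a $2^{-k}$-net of $B$ of size $J_k\le(1+2^{k+1}R)^M$. For each net point $\theta'$, apply Lemma~\ref{lem:tail} to $\mathbf 1\{d_{\theta'}>2t_k\}$, with $T=1$ and failure probability $2^{-k}\delta/J_k$. By a union bound, with probability at least $1-\delta$,
\[
nP\mathbf 1\{d_\theta>3t_k\}\le2\sum_i\mathbf 1\{d_\theta(U_i)>t_k\}+C_{R,\delta}\,kM
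\qquad\text{for all }\theta\in B,\ k\ge1 .
\]
Multiply by $t_k^2$ and sum over $k$. For $0\le y\le G$, we have $\sum_kt_k^2\mathbf 1\{y>3t_k\}\ge y^2/36$ and $\sum_kt_k^2\mathbf 1\{y>t_k\}\le4y^2/3$. Therefore
\[
nPd_\theta^2\le96\sum_id_\theta(U_i)^2+O(M)\qquad\text{uniformly on }B .
\]
For large $R$, the point $\theta_f+\Delta\theta_j$ lies in $B$ with probability arbitrarily close to one. Since $M=O(\sqrt n)$, this proves \eqref{eq:rate}. \qed

\subsection{Proof of Proposition \ref{prop:free}}

Keep $\alpha$, $w$ and $\Sigma$ from Appendix~\ref{app:main}. The bounds on $\Sigma$ there did not use Assumption~\ref{as:corr}. Since $\gamma=\lambda$, we have $w=\Phi^\top\alpha$, and the noiseless residual $z=\e-\Phi w=\lambda\alpha$ satisfies $\|z\|^2=O_p(\sqrt n)$.

Let $S$ consist of the last $m=\lceil\sqrt n\rceil$ indices, and let the subscript $S$ select the corresponding rows. By exchangeability, the expected share of $S$ in each of the sums $\sum_iz_i^2$ and $\sum_i\|\phi(U_i)\|^2$ is at most $m/n$, where $0/0=0$. Hence $\|z_S\|=O_p(1)$ and $\|\Phi_S\|^2\le\sum_{i\in S}\|\phi(U_i)\|^2=O_p(\sqrt n)$.

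Let $\bar w$ be defined like $w$, with the same penalty, from the rows outside $S$. Subtracting the two normal equations gives
\[
(A-\Phi_S^\top\Phi_S)(w-\bar w)=\Phi_S^\top z_S .
\]
The matrix on the left is at least $\lambda I$. So $\|w-\bar w\|=O_p(n^{-1/4})$, and
\[
\|\e_S-\Phi_S\bar w\|\le\|z_S\|+\|\Phi_S\|\,\|w-\bar w\|=O_p(1).
\]
The function $\bar q=(e-\phi^\top\bar w)^2+\|\phi\|^2/\sqrt n$ is independent of $(U_i)_{i\in S}$, and $\sum_{i\in S}\bar q(U_i)=O_p(1)$. Lemma~\ref{lem:tail} with $T=1$ gives $P(\bar q\wedge1)=O_p(n^{-1/2})$. As in \eqref{eq:pointwise},
\[
\E_\epsilon\tilde r^2\le\big(2+2\sqrt n\,\|w-\bar w\|^2+\sqrt n\,\sigma^2/\lambda\big)\,\bar q ,
\]
and the factor in parentheses is $O_p(1)$. Arguing as in \eqref{eq:jensen}, we get $P(\tilde r^2\wedge1)=O_p(n^{-1/2})$.

It remains to bound the Taylor remainder. We have $\tr\Sigma=O_p(1)$. The quantity $\|w\|^2=\alpha^\top\K\alpha$ is at most $\tr\K\,\|\alpha\|^2=O_p(\sqrt n)$, and it is also at most $\e^\top(\K+\lambda I)^{-1}\e$. Under either condition of the proposition, therefore, $L\|\Delta\theta_j\|^2=O_p(n^{-1/4})$. As in \eqref{eq:taylor}, $P(r_j^2\wedge1)=O_p(n^{-1/2})$. Since $\sup_u|r_j(u)|=O_p(1)$, this proves \eqref{eq:rate}. The VI step is unchanged. \qed

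\end{document}
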